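\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Near-Optimal Sample Complexity for Stochastic Optimization with Multiple Expectation Constraints over Totally Bounded Loss Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether expectation constraints make stochastic optimization statistically harder. Take any class of $[0,1]$-valued losses whose unconstrained problems can be solved, under every distribution, at a regular rate $r(N)\ge N^{-1/2}$. Suppose the decisions have a $1/N$-net of size $e^H$ in the uniform distance given by the losses. We prove that any feasible problem with $m$ expectation constraints from this class can be solved from $N$ samples with optimality gap and constraint violation at most $r(N)\cdot\mathrm{polylog}(m,N,H)$. The decision is randomized if the losses are not convex. Uniform convergence, regret bounds and constraint qualifications are not needed. For bounded convex Lipschitz problems in $\R^d$, in an arbitrary geometry, the error is at most $(\Rad_N+N^{-1/2})\cdot\mathrm{polylog}(m,N,d)$, where $\Rad_N$ is the Rademacher complexity of the \emph{linear} losses. The results concern sample size only: each sample reveals whole functions, and the estimator is not computationally efficient.
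\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how many samples are needed to solve
\begin{equation}
\label{eq:main}
\begin{aligned}
&\min_{x} && g_0(x):=\E\, G_0(x,\xi)\\
&\text{subject to} && g_j(x):=\E\, G_j(x,\xi)\le c_j\qquad\text{for } j=1,\dots,m.
\end{aligned}
\end{equation}
The thresholds $c_j$ are known and the law $P$ of $\xi$ is not. Each $G_j(\cdot,\xi)$ belongs to a known class $\Lc$ of functions from a set $\X$ to $[0,1]$. We observe $N$ independent copies of $\xi$, and each copy reveals its $M:=m+1$ functions. These may depend on each other in any way, so $N$ separate samples for each constraint are a special case. A decision is a finite mixture of points of $\X$, and its loss is the average loss. For convex losses a mixture can be replaced by its barycenter. We write $f^*$ for the optimal value.

Basu and Nandy \cite{basu} met \eqref{eq:main} in online experimentation, where one metric is optimized while many others must stay within limits. They extended the cooperative method of Lan and Zhou \cite{lan} to several convex constraints and stated an $O(1/\sqrt N)$ rate. They call this rate optimal because it matches the lower bound for unconstrained problems. Their argument uses the Donsker property, and its constants grow with the dimension and with $m$. This leaves a basic question open. \emph{Is a problem with many expectation constraints really as easy as an unconstrained problem with the same kind of losses?}

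The positive answers we know of rest on one of two properties. The first is uniform convergence of sample averages. It underlies sample average approximation (SAA) \cite{wang}, constrained learning \cite{chamon}, and near-optimal multi-distribution learning for VC and Rademacher classes \cite{peng,zhang}. The second is a regret bound against arbitrary sequences of losses. It underlies stochastic approximation methods \cite{boob,hjz,lan,lin,ynw}, including recent ones that avoid Slater's condition \cite{yll}.

Neither property follows from solvability of the unconstrained problem. Convex Lipschitz losses on a Euclidean ball are learnable at rate $O(1/\sqrt N)$, although uniform convergence needs $N$ of the order of the dimension \cite{feldman,ssss}. Thresholds on $2^H$ points are learnable at the same rate, although the regret is linear for $H$ rounds \cite{littlestone}. Averaging one loss of each kind, on the product of the two decision sets, gives a class with both defects. For a general class one can run multiplicative weights on the constraints and call an unconstrained learner on fresh data in every round, as in \cite{ahz}. This multiplies the sample size by about $\epsilon^{-2}\log m$ at accuracy $\epsilon$, and so turns a rate $N^{-1/2}$ into $N^{-1/4}$.

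We show that neither property is needed. Suppose that unconstrained problems over $\Lc$ can be solved with expected error $r(N)\ge N^{-1/2}$ under every distribution, where $r(N)$ is nonincreasing and $Nr(N)$ is nondecreasing. Suppose also that $\X$ has a uniform $1/N$-net of size $e^H$. Theorem \ref{thm:general} gives an estimator $\hat x$ such that, for every feasible instance of \eqref{eq:main}, with probability at least $1-\beta$,
\begin{equation}
\label{eq:goal}
g_0(\hat x)\le f^*+\delta\qquad\text{and}\qquad g_j(\hat x)\le c_j+\delta\quad\text{for all } j\ge1,
\end{equation}
where $\delta=C\,r(N)\log^6(8MNH/\beta)$. Here and below $C$ denotes an absolute constant, which may change from line to line. The unconstrained problem is a special case of \eqref{eq:main}, so this is optimal up to the logarithmic factor whenever $r$ is the unconstrained minimax rate. The entropy $H$ enters only through its logarithm.

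The method also gives a bound for convex programs in $\R^d$ in any geometry (Theorem \ref{thm:convex}). Their error is at most $\Rad_N+N^{-1/2}$ times a polylogarithm of $m$, $N$ and $d$, where $\Rad_N$ is the Rademacher complexity of the linear losses. To our knowledge this is new even for $m=0$. In that case mirror descent attains essentially the online rate \cite{sst}, and SAA attains $\Rad_N+N^{-1/2}+d/N$ up to logarithms \cite{cly}. We give a family of examples in which both of those bounds are at least a constant, while ours is $N^{-1/2}$ up to logarithms.

Section \ref{sec:algo} describes the estimator and Section \ref{sec:analysis} analyzes it. Section \ref{sec:convex} treats convex programs, and Section \ref{sec:discussion} lists limitations and open questions.

\section{Learned Control Variates}
\label{sec:algo}

We first work in a finite model, to which both main results reduce by rounding. Let $\D$ be the set of finite mixtures on $\X$, and extend each $\ell\in\Lc$ linearly to $\D$. We write $Qh$ for the expectation of $h$ under a law $Q$. Unless stated otherwise, $j$ ranges over $0,\dots,m$.

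\begin{definition}
\label{def:finite}
In the \emph{finite model} with parameter $H\ge1$, the sets $\X$ and $\Lc$ and the sample space $\Xi$ are finite, and $|\X|\le e^H$. Each $G_j(\cdot,\xi):\D\to[0,1]$ is the maximum of at most $e^H$ \emph{pieces} $x\mapsto\ell(x)-b$, with $\ell\in\Lc$ and $b\in[-1,1]$.
\end{definition}

Give the objective a threshold $c_0$ as well, to be chosen later by validation. The task is then to approach
\[
\nu:=\min_{x\in\D}\max_j\,\{g_j(x)-c_j\}.
\]
We would like to move the maximum inside the expectation. This is lossy in general, but the loss can be removed by first subtracting a control variate $\mu:\Xi\to[0,1]^M$. Indeed, for every $x$ and $\mu$,
\begin{equation}
\label{eq:swap}
\max_j\{g_j(x)-c_j\}\le\max_j\{P\mu_j-c_j\}+P\max_j\{G_j(x,\cdot)-\mu_j\},
\end{equation}
with equality when $\mu_j=G_j(x,\cdot)$ for all $j$. For a law $Q$ on $\Xi$, define
\[
\Gamma_Q(\mu):=\max_j\{Q\mu_j-c_j\}+\min_{x\in\D}Q\max_j\{G_j(x,\cdot)-\mu_j\}.
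\]
The function $\Gamma_Q$ is convex, and $\min_\mu\Gamma_P(\mu)=\nu$ by \eqref{eq:swap}. This duality is familiar from nonanticipativity multipliers and information relaxations \cite{bss,rw}. Our difficulty is that a good $\mu$ has to be learned from data.

Let $n\ge2$ be a power of two. Set $y_0:=1/(Mn)$ and
\[
\psi(y):=(|y|+y_0)\log(1+|y|/y_0)-|y|.
\]
For a center $\lambda:\Xi\to[0,1]^M$ and a weight $\theta>0$, put
\[
J_Q(\mu;\lambda,\theta):=\Gamma_Q(\mu)+\theta\,Q\sum_j\psi(\mu_j-\lambda_j).
\]
Algorithm \ref{alg} repeatedly minimizes the empirical version of $J$, moves the center and doubles the weight. It then solves one unconstrained problem, whose loss is a pointwise maximum. Its parameters are
\begin{equation}
\label{eq:params}
L:=\lceil\log_2(Mn)\rceil,\qquad s:=\lceil n(H+\log M)\rceil,\qquad T:=\lceil\log_2(n(1+sH))\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{Optimization with a learned control variate}\label{alg}
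\begin{algorithmic}[1]
\State Input: thresholds $c_0,\dots,c_m$ and block size $n$. Set $\lambda^0\equiv0$ and $\theta_k=2^{k-L}$.
\For{$k=0,\dots,L-1$}
\State Draw a fresh block $B_k$ of $n-1$ samples.
\For{each $\xi\in\Xi$}
\State Let $Q$ be the empirical law of the $n$ points $(B_k,\xi)$.
\State Let $\mu_Q$ minimize $J_Q(\cdot;\lambda^k,\theta_k)$, with ties broken by a fixed rule.
\State Set $\lambda^{k+1}(\xi)=\mu_Q(\xi)$.
\EndFor
\EndFor
\State Define $\Phi(x,\xi)=\max_j\{G_j(x,\xi)-\lambda^L_j(\xi)\}$.
\State \Return the output $\hat x$ of the estimator of Theorem \ref{thm:max} for $\Phi$, run on $4nT$ fresh samples.
\end{algorithmic}
\end{algorithm}

Doubling the weight follows the idea of recursive regularization \cite{az}. Adding the query point to the sample is the device of full conformal prediction \cite{vgs}.

\section{Convergence Analysis}
\label{sec:analysis}

The obstacle to reusing data is that the Lagrange multipliers depend on the sample. An unconstrained learner carries no guarantee for weights chosen in this way. Our proof only uses multipliers that are fixed before the relevant samples are drawn.

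\textbf{Proof Overview:} Learnability does not make SAA solutions reliable, but it does make the SAA optimal \emph{value} reliable (Lemma \ref{lem:value}). With the curvature of $\psi$ (Lemma \ref{lem:psi}), this is enough to learn a control variate (Theorem \ref{thm:cv}). It remains to minimize an expected pointwise maximum (Theorem \ref{thm:max}). For this we give a Bayesian estimator the optimal decision as advice, and then gradually take the advice away. By Lemma \ref{lem:bottleneck}, every $4n$ samples let us halve the information in the advice at little cost. Theorems \ref{thm:finite} and \ref{thm:general} combine the two parts.

\subsection{Supporting Results}

The lemmas are proved in Section \ref{sec:supp}. We use two standard facts. The first is the minimax theorem \cite{fan}: $\min_a\sup_b F=\sup_b\min_aF$ if $F$ is continuous and convex in $a$ on a compact convex set, and affine in $b$ on a convex set. The second is Hoeffding's maximal inequality: if $Z_1,\dots,Z_n$ are i.i.d.\ in $[0,1]^p$, then
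\begin{equation}
\label{eq:hoeffding}
\E\max_{i\le p}\Big\{\frac1n\sum_{t=1}^nZ_{t,i}-\E Z_{1,i}\Big\}\le\sqrt{\frac{\log p}{2n}}.
\end{equation}

\textbf{The Unconstrained Rate:} The following is our only statistical assumption.

\begin{assumption}
\label{ass:rate}
The function $r$ is nonincreasing, $nr(n)$ is nondecreasing, and $r(n)\ge n^{-1/2}$. For every $n$ there is a map $A_n:\Lc^n\to\D$ with the following property. If $Q$ is any finitely supported law on $\Lc$ and $\ell,\ell_1,\dots,\ell_n$ are i.i.d.\ from $Q$, then
\[
\E\,\ell\big(A_n(\ell_1,\dots,\ell_n)\big)\le\inf_{x\in\X}\E\,\ell(x)+r(n).
\]
\end{assumption}

The next lemma sharpens the converse lemma of Shalev-Shwartz et al.\ \cite{ssss}, which also rests on resampling but loses a polynomial factor in the rate.

\begin{lemma}
\label{lem:value}
Under Assumption \ref{ass:rate}, for every such $Q$ and every power of two $n$,
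\[
\E\inf_{x\in\X}\frac1n\sum_{t=1}^n\ell_t(x)\ge\inf_{x\in\X}\E\,\ell(x)-(1+2\log_2n)\,r(n).
\]
\end{lemma}

\textbf{The Regularizer:} The function $\psi$ is comparable to $|y|$ but has curvature at every scale. Put $\kappa:=\log(1+Mn)$, so that $\kappa>1$.

\begin{lemma}
\label{lem:psi}
The function $\psi$ is convex and nonnegative. For $y,z\in[-1,1]$,
\[
|y|-y_0\le\psi(y)\le\kappa|y|,\qquad
\psi(y)-\psi(z)-\psi'(z)(y-z)\ge\frac{(y-z)^2}{2(|y|+|y-z|+y_0)}.
\]
\end{lemma}

\textbf{Information Bottleneck:} In the finite model, call $\Phi:\D\times\Xi\to\R$ a \emph{max-loss} if each $\Phi(\cdot,\xi)$ is the maximum of at most $Me^H$ pieces $\ell-b$, with $\ell\in\Lc$ and $b\in[-1,2]$. The loss in Algorithm \ref{alg} is a max-loss. Define the concave function
\[
\phi(q):=\min_{x\in\D}q\,\Phi(x,\cdot)
\]
on laws $q$ on $\Xi$. For a random variable $W$, let $q_W$ be the conditional law of $\xi$ given $W$. Mutual information, in nats, is denoted by $I$. All pieces take values in $[-2,2]$, so Pinsker's inequality gives
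\begin{equation}
\label{eq:pinsker}
|\phi(q)-\phi(q')|\le\sqrt{8\,\KL(q\|q')}.
\end{equation}

\begin{lemma}
\label{lem:bottleneck}
In the finite model, let Assumption \ref{ass:rate} hold and let $\Phi$ be a max-loss. Let $W$ be finite-valued and jointly distributed with $\xi$, and let $n,T\ge1$ be integers. There is a finite-valued $Y$, generated from $W$ and independent randomness, such that
\begin{align}
I(Y;W)&\le2n\,I(W;\xi),\label{eq:ib1}\\
\E\,\phi(q_Y)&\le\E\,\phi(q_W)+T\,r(n)+\sqrt{8\cdot2^{-T}I(W;\xi)}.\label{eq:ib2}
\end{align}
\end{lemma}

The variable $Y$ is the information bottleneck of Tishby, Pereira and Bialek \cite{tpb} with parameter $2n$. The new point is \eqref{eq:ib2}: a learner for single pieces forces the bottleneck to nearly preserve the optimal value of their maximum.

\subsection{Main Result}

We begin with pointwise maxima. For binary classification, a related reduction from robust to ordinary learning was given in \cite{mhs}, by boosting and sample compression. Our choice of a good prefix of the sample is an instance of the pinning argument \cite{montanari,rt}.

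\begin{theorem}
\label{thm:max}
In the finite model, let Assumption \ref{ass:rate} hold, let $\Phi$ be a max-loss, and let $T$ be as in \eqref{eq:params}. There is an estimator $\hat x:\Xi^{4nT}\to\D$ such that, for every $P$,
\[
\E\,P\Phi(\hat x,\cdot)\le\phi(P)+8T^2r(n).
\]
\end{theorem}

\begin{proof}
Let $\Cc\subset\D$ consist of the uniform mixtures of $s$ points of $\X$, with repetitions allowed. Then $\log|\Cc|\le K:=sH$, and $2^{-T}K\le1/n$. Draw $s$ points from a minimizer of $P\Phi$ and apply \eqref{eq:hoeffding} to the pieces at each $\xi$. This shows that $\Cc$ contains a point $x_P$ with $P\Phi(x_P,\cdot)\le\phi(P)+n^{-1/2}$.

The estimators form a compact convex set on which the risk is convex and continuous. By the minimax theorem, it suffices to prove the bound on average over an arbitrary finitely supported prior on $P$, with an estimator that may depend on the prior. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ from $P$ given $P$, and put $S_t:=(\xi_1,\dots,\xi_t)$. Call a finite-valued $W$ \emph{advice at time $t$} if it is generated from $(P,S_t)$ and independent randomness. Then the law of $\xi_{t+1}$ given $(W,S_t)$ is $\E[P\mid W,S_t]$. Define
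\[
V(W,t):=\E\,\phi\big(\E[P\mid W,S_t]\big).
\]
Advice at time $t$ is also advice at every later time $t'$, and $V(W,t')\le V(W,t)$ because $\phi$ is concave.

For $k=0,\dots,T$ we construct a deterministic time $t_k\le4nk$ and advice $W_k$ at that time, such that
\begin{equation}
\label{eq:induction}
I(W_k;P\mid S_{t_k})\le2^{-k}K,\qquad
V(W_k,t_k)\le\E\,\phi(P)+n^{-1/2}+k\big(Tr(n)+3n^{-1/2}\big).
\end{equation}
For $k=0$ take $t_0=0$ and $W_0=x_P$. Suppose \eqref{eq:induction} holds for some $k<T$. By the chain rule and data processing,
\[
\sum_{t=t_k}^{t_k+4n-1}I(W_k;\xi_{t+1}\mid S_t)=I(W_k;S_{t_k+4n}\mid S_{t_k})\le I(W_k;P\mid S_{t_k})\le2^{-k}K.
\]
Hence some $t$ in this range has $I(W_k;\xi_{t+1}\mid S_t)\le2^{-k}K/(4n)$. Set $t_{k+1}:=t$. For each value of $S_t$, apply Lemma \ref{lem:bottleneck} to the conditional law of $(W_k,\xi_{t+1})$, and call the resulting variable $W_{k+1}$. It is generated from $(W_k,S_t)$ and independent randomness, so it is advice at time $t$. By data processing and \eqref{eq:ib1},
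\[
I(W_{k+1};P\mid S_t)\le I(W_{k+1};W_k\mid S_t)\le2n\,I(W_k;\xi_{t+1}\mid S_t)\le2^{-k-1}K.
\]
Averaging \eqref{eq:ib2} over $S_t$ and using Jensen's inequality gives
\[
V(W_{k+1},t)\le V(W_k,t)+Tr(n)+\sqrt{8\cdot2^{-T}K}\le V(W_k,t_k)+Tr(n)+3n^{-1/2}.
\]
This proves \eqref{eq:induction} for $k+1$.

Finally, put $t=t_T$ and let $\hat x$ minimize the expected loss under $\E[P\mid S_t]$. This estimator uses no advice, and its Bayes risk is $\E\,\phi(\E[P\mid S_t])$. We have $I(W_T;\xi_{t+1}\mid S_t)\le I(W_T;P\mid S_t)\le1/n$. By \eqref{eq:pinsker}, the Bayes risk is therefore at most
\[
V(W_T,t)+3n^{-1/2}\le\E\,\phi(P)+(T^2+3T+4)\,r(n)\le\E\,\phi(P)+8T^2r(n).\qedhere
\]
\end{proof}

Next we show that Algorithm \ref{alg} finds a good control variate. Put
\[
\eta:=(1+2\log_2n)\,r(n)+\sqrt{\frac{\log M}{2n}}.
\]

\begin{theorem}
\label{thm:cv}
In the finite model, under Assumption \ref{ass:rate}, for every $P$ and all thresholds $c_0,\dots,c_m$,
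\[
\E\,\Gamma_P(\lambda^L)\le\nu+20L\kappa^2\eta.
\]
\end{theorem}

\begin{proof}
We track $e_k:=\min_\mu J_P(\mu;\lambda^k,\theta_k)-\nu$, which is nonnegative. Fix $k<L$ and condition on the earlier blocks, so that $\lambda:=\lambda^k$ is fixed. Write $\theta:=\theta_k$ and $J_Q(\mu):=J_Q(\mu;\lambda,\theta)$. Let $\mu^*$ minimize $J_P$. Let $P_n$ be the empirical law of $B_k$ together with one more independent sample, and put $\hat\mu:=\mu_{P_n}$.

\emph{Step 1: the empirical optimal value is not too small.} Let $w$ be a distribution on $\{0,\dots,m\}$. For each $\xi$, let $u(\xi)$ be a distribution on the pairs $(j,i)$, where $\ell_{j,i,\xi}-b_{j,i,\xi}$ is the $i$th piece of $G_j(\cdot,\xi)$. For $z\in[0,1]^M$ define
\begin{align*}
\ell_u(x,\xi)&:=\sum_{j,i}u_{j,i}(\xi)\,\ell_{j,i,\xi}(x),\\
\rho_{w,u}(z,\xi)&:=\sum_jw_j(z_j-c_j)-\sum_{j,i}u_{j,i}(\xi)(b_{j,i,\xi}+z_j)+\theta\sum_j\psi(z_j-\lambda_j(\xi)).
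\end{align*}
Then $J_Q(\mu)=\min_x\max_{w,u}Q[\ell_u(x,\cdot)+\rho_{w,u}(\mu(\cdot),\cdot)]$. Hence, for all $Q$, $w$ and $u$,
\begin{equation}
\label{eq:dual}
\min_\mu J_Q(\mu)\ge\min_xQ\,\ell_u(x,\cdot)+Q\min_z\rho_{w,u}(z,\cdot).
\end{equation}
By the minimax theorem we can fix $(w,u)$ so that equality holds for $Q=P$. This choice does not depend on $P_n$.

Now take $Q=P_n$ in \eqref{eq:dual}. The second term is an unbiased estimate of its value at $P$. For the first term, draw one pair $(j,i)$ from $u(\xi)$ independently for each sample point $\xi$. The selected losses $\ell_1,\dots,\ell_n$ are i.i.d.\ elements of $\Lc$ with $\E\,\ell_1(x)=P\ell_u(x,\cdot)$. Jensen's inequality and Lemma \ref{lem:value} give
\[
\E\min_xP_n\ell_u(x,\cdot)\ge\E\min_x\frac1n\sum_t\ell_t(x)\ge\min_xP\ell_u(x,\cdot)-(1+2\log_2n)r(n).
\]
Thus $\E J_{P_n}(\hat\mu)\ge J_P(\mu^*)-(1+2\log_2n)r(n)$. In the other direction, \eqref{eq:hoeffding} and $\E\min\le\min\E$ give $\E J_{P_n}(\mu^*)\le J_P(\mu^*)+\sqrt{\log M/(2n)}$. Therefore
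\begin{equation}
\label{eq:gap}
\E\big[J_{P_n}(\mu^*)-J_{P_n}(\hat\mu)\big]\le\eta.
\end{equation}

\emph{Step 2: the new center is close to $\mu^*$.} Put $y:=\mu^*-\lambda$ and $v:=\hat\mu-\mu^*$. The function $\hat\mu$ depends on the $n$ sample points only through their empirical law. By exchangeability,
\[
a:=\theta\,\E\,P\|\lambda^{k+1}-\mu^*\|_1=\theta\,\E\,P_n\|v\|_1.
\]
Since $\hat\mu$ minimizes $J_{P_n}$ and $\Gamma_{P_n}$ is convex, $J_{P_n}(\mu^*)-J_{P_n}(\hat\mu)$ is at least the Bregman divergence of the regularizer between $\mu^*$ and $\hat\mu$. So \eqref{eq:gap} and Lemma \ref{lem:psi} yield
\[
\theta\,\E\,P_n\sum_j\frac{v_j^2}{2(|y_j|+|v_j|+y_0)}\le\eta.
\]
Let $\Psi:=\theta P\sum_j\psi(y_j)$ and $Z:=\Psi+2/n$. Recall that $\theta\le1$ and $My_0=1/n$. The Cauchy--Schwarz inequality and Lemma \ref{lem:psi} give
\[
a^2\le2\eta\big(\theta P\|y\|_1+a+\theta My_0\big)\le2\eta(a+Z).
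\]
It follows that $a\le2\eta+\sqrt{2\eta Z}$. By the inequality of arithmetic and geometric means,
\begin{equation}
\label{eq:close}
2\kappa a\le4\kappa\eta+2\kappa^2\eta+Z\le\Psi+6\kappa^2\eta+2/n.
\end{equation}

\emph{Step 3: doubling the weight is cheap.} Use $\mu^*$ as a candidate in the definition of $e_{k+1}$. We have $\Gamma_P(\mu^*)-\nu=e_k-\Psi$, $\theta_{k+1}=2\theta$, and $\psi(\cdot)\le\kappa|\cdot|$ on $[-1,1]$. By \eqref{eq:close},
\[
\E[e_{k+1}\mid\lambda^k]\le e_k-\Psi+2\kappa a\le e_k+6\kappa^2\eta+2/n.
\]
Using a minimizer of $\Gamma_P$ as a candidate shows that $e_0\le\theta_0M\kappa\le\kappa/n$. Hence
\[
\E\,e_L\le\kappa/n+L(6\kappa^2\eta+2/n).
\]

To finish, let $\mu$ minimize $J_P(\cdot;\lambda^L,1)$, and note that $\theta_L=1$. Each of the two terms of $\Gamma_P$ is $1$-Lipschitz for $P\|\cdot\|_1$. By Lemma \ref{lem:psi} and $\Gamma_P(\mu)\ge\nu$,
\[
\Gamma_P(\lambda^L)-\nu\le\Gamma_P(\mu)-\nu+2P\|\mu-\lambda^L\|_1\le2e_L+2/n.
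\]
The claim follows because $\eta\ge1/n$ and $\kappa,L\ge1$.
\end{proof}

\begin{theorem}
\label{thm:finite}
In the finite model, let Assumption \ref{ass:rate} hold. For every $N\ge1$ and $\beta\in(0,1)$ there is an estimator $\hat x\in\D$, based on $N$ samples, with the following property. For every $P$ under which \eqref{eq:main} is feasible, \eqref{eq:goal} holds with probability at least $1-\beta$, where
\[
\delta=C\Lambda^6r(N),\qquad\Lambda:=\log(8MNH/\beta).
\]
\end{theorem}

\begin{proof}
Let $R:=\lceil\log_2(2/\beta)\rceil$. For $2\le n\le N$, each of $R$, $L$, $T$ and $\kappa$ is $O(\Lambda)$, and $\eta=O(\Lambda r(n))$. Thus $R$ independent runs of Algorithm \ref{alg} use at most $C_1\Lambda^2n$ samples, for an absolute constant $C_1\ge1$. If $N<4C_1\Lambda^2$, then $\delta\ge1$ for a large enough $C$, and any output will do. Otherwise let $n\ge2$ be the largest power of two with $C_1\Lambda^2n\le N/2$. Then $r(n)\le(N/n)r(N)\le4C_1\Lambda^2r(N)$.

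Consider one run, with output $x$. Apply \eqref{eq:swap} with $\mu=\lambda^L$, then Theorem \ref{thm:max} conditionally on $\lambda^L$, and then Theorem \ref{thm:cv}. This gives
\[
\E\max_j\{g_j(x)-c_j\}\le\E\,\Gamma_P(\lambda^L)+8T^2r(n)\le\nu+\delta_1,
\]
where $\delta_1:=20L\kappa^2\eta+8T^2r(n)=O(\Lambda^6r(N))$. The maximum on the left is never below $\nu$. By Markov's inequality, it is at most $\nu+2\delta_1$ with probability at least $1/2$.

Split the first half of the sample into $R$ training sets. On each of them, run the algorithm once for every $c_0\in\{0,1/N,\dots,1\}$. For the smallest such $c_0\ge f^*$ we have $\nu\le0$. So, with probability at least $1-\beta/2$, one of the $R(N+1)$ candidates satisfies
\[
g_0(x)\le f^*+1/N+2\delta_1\qquad\text{and}\qquad g_j(x)\le c_j+2\delta_1\quad\text{for all }j\ge1.
\]
Use the remaining samples to estimate all $M$ expectations at every candidate. By Hoeffding's inequality and a union bound, all errors are at most $\delta_2=C\sqrt{\Lambda/N}$ with probability at least $1-\beta/2$. Among the candidates whose estimated constraint violations are at most $2\delta_1+\delta_2$, return one with the least estimated objective. If there is none, return any candidate. When both events occur, \eqref{eq:goal} holds with $\delta=2\delta_1+2\delta_2+1/N$.
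\end{proof}

We now pass to general classes.

\begin{assumption}
\label{ass:net}
There is a set $\X_0\subset\X$ with $|\X_0|\le e^H$, where $H\ge1$, such that for every $x\in\X$ some $x'\in\X_0$ satisfies $\sup_{\ell\in\Lc}|\ell(x)-\ell(x')|\le1/N$.
\end{assumption}

\begin{theorem}
\label{thm:general}
Let $\Lc\subset[0,1]^\X$ satisfy Assumptions \ref{ass:rate} and \ref{ass:net}, and let $\beta\in(0,1)$. There is an estimator $\hat x\in\D$, based on $N$ samples, with the following property. For every feasible instance of \eqref{eq:main} with all $G_j(\cdot,\xi)\in\Lc$, the guarantee \eqref{eq:goal} holds with probability at least $1-\beta$, where
\[
\delta=C\,r(N)\log^6(8MNH/\beta).
\]
If $\X$ and the losses are convex, $\hat x$ can be taken to be a point of $\X$.
\end{theorem}

\begin{proof}
Partition $[0,1]^{\X_0}$ into cubes of side $1/N$. For each cube that contains the restriction of some member of $\Lc$, pick one such member as its representative. The representatives form a finite class $\Lc_0\subset\Lc$. Rounding the output of $A_n$ to $\X_0$ shows that $(\X_0,\Lc_0)$ satisfies Assumption \ref{ass:rate} with the rate $r(\cdot)+1/N$.

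Replace every observed function by its representative. This gives a finite model with $\Xi=\Lc_0^M$ and one piece per function. A decision that is feasible in \eqref{eq:main} rounds to one that is feasible for the thresholds $c_j+2/N$, and its objective increases by at most $2/N$. Apply Theorem \ref{thm:finite} with these thresholds. Returning to the original functions changes each expectation by at most $1/N$, and $1/N\le r(N)$. In the convex case, return the barycenter and use Jensen's inequality.
\end{proof}

\section{Application to Convex Programs}
\label{sec:convex}

Let $\X\subset\R^d$ be convex and compact. Let $\Sc\subset\R^d$ be a nonempty set of allowed subgradients, scaled so that $|\langle v,x-y\rangle|\le1$ for all $v\in\Sc$ and $x,y\in\X$. This covers Lipschitz losses for any norm. Fix $x_0\in\X$ and define
\[
\Rad_n:=\sup_Q\,\E\sup_{x\in\X}\frac1n\sum_{t=1}^n\sigma_t\langle v_t,x-x_0\rangle.
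\]
Here $Q$ ranges over finitely supported laws on $\Sc$, the $v_t$ are i.i.d.\ from $Q$, and the $\sigma_t$ are independent random signs. The value does not depend on $x_0$. We write $\ell_v(x):=\langle v,x\rangle-\min_{y\in\X}\langle v,y\rangle\in[0,1]$ for the linear losses.

\begin{theorem}
\label{thm:convex}
For every $N\ge1$ and $\beta\in(0,1)$ there is an estimator $\hat x\in\X$, based on $N$ samples, with the following property. Suppose that \eqref{eq:main} is feasible, and that every $G_j(\cdot,\xi):\X\to[0,1]$ is convex and has a subgradient in $\Sc$ at each point. Then \eqref{eq:goal} holds with probability at least $1-\beta$, where
\[
\delta=C\big(\Rad_N+N^{-1/2}\big)\log^6(8MNd/\beta).
\]
Conversely, if $\Sc=-\Sc$ and the class $\{\ell_v:v\in\Sc\}$ satisfies Assumption \ref{ass:rate} with a rate $r$, then
\[
\Rad_N+N^{-1/2}\le(3+4\log_2N)\,r(N).
\]
\end{theorem}

\begin{proof}
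We may assume $N\ge4$. Put $\gamma:=1/N$. In the seminorm $\|z\|:=\sup_{v\in\Sc}|\langle v,z\rangle|$, the set $\X$ has diameter at most $1$ and every admissible loss is $1$-Lipschitz. By the volume argument, $\X$ has a $\gamma$-net $\X_0\subset\X$ of size at most $e^H$, where $H:=d\log(3N)$. Choose a finite $\Sc_0\subset\Sc$ such that every $\ell_v$ is within $\gamma$ on $\X_0$ of some $\ell_{v'}$ with $v'\in\Sc_0$. The same bound then holds on $\mathrm{conv}\,\X_0$.

Let $G$ be an admissible loss, with subgradients $v(\cdot)\in\Sc$. Its tangent at $y\in\X_0$ is $\ell_{v(y)}-b$ for some $b\in[-1,1]$. The tangent lies below $G$, and at any $x$ with $\|x-y\|\le\gamma$ the gap is at most $\langle v(x)-v(y),x-y\rangle\le2\gamma$. Replace $v(y)$ by its representative in $\Sc_0$, round $b$ to a $\gamma$-grid of $[-1,1]$, and take the maximum over $y\in\X_0$. The result $\tilde G$ is within $4\gamma$ of $G$ on $\mathrm{conv}\,\X_0$, so it takes values in $[-1,2]$ there. Only finitely many functions $\tilde G$ arise in this way. Order them, and replace each observed loss by the first one within $4\gamma$ of it.

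Evaluate mixtures on $\X_0$ at their barycenters. Then the functions $(\tilde G+1)/3$ form a finite model with base class $\{\ell_v/3:v\in\Sc_0\}$. By symmetrization, empirical minimization over $\X_0$ learns this class with expected error at most $2\Rad_n$. By Jensen's inequality, $n\Rad_n$ is nondecreasing, because each new summand has mean zero. Also $\Rad_n$ is nonincreasing, because an average of $n+1$ terms is the mean of its leave-one-out averages. So Assumption \ref{ass:rate} holds with the rate $\max\{2\Rad_n,n^{-1/2}\}$.

A feasible point of \eqref{eq:main} rounds to a point of $\X_0$ that is feasible for the thresholds $(c_j+5\gamma+1)/3$. Its objective increases by at most $5\gamma$ before rescaling. Apply Theorem \ref{thm:finite} with these thresholds, undo the rescaling, and return the barycenter. This proves the first claim.

For the converse, let $n\in(N/2,N]$ be a power of two. Apply Lemma \ref{lem:value} to the law of $\ell_{\sigma v}$, where $v\sim Q$ and $\sigma$ is a random sign. The expected loss is constant in $x$. Hence the difference between the two infima in the lemma equals the Rademacher average under $Q$. It follows that
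\[
\Rad_N\le\Rad_n\le(1+2\log_2n)\,r(n)\le(2+4\log_2N)\,r(N).
\]
Finally, $N^{-1/2}\le r(N)$.
\end{proof}

\textbf{Comparison with Earlier Bounds:} The following family shows that Theorem \ref{thm:convex} does not follow from worst-case regret bounds, or from bounds with an additive term $d/N$.

For $t,z\in\{0,\dots,2^N-1\}$, write $\mathbf 1\{z<t\}=\langle a_t,b_z\rangle$. Here $a_t$ marks at most $N$ dyadic intervals that partition $\{0,\dots,t-1\}$, and $b_z$ marks the $N+1$ dyadic intervals that contain $z$. By the Johnson--Lindenstrauss lemma, there are vectors $a'_t,b'_z$ in dimension $d=O(N^4)$ with the same inner products up to an error $\epsilon:=1/(4\sqrt N)$. Take $\X=\mathrm{conv}\{a'_t\}$ and $\Sc=\{\pm b'_z/2\}$. Sorting the sampled $z$ and applying Doob's maximal inequality gives $\Rad_N\le N^{-1/2}+\epsilon/2$. For fixed $\beta$ and polynomially many constraints, Theorem \ref{thm:convex} therefore gives the error $O(N^{-1/2}\log^6N)$.

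Now let an adversary perform a binary search on $t$ for $N$ rounds. In each round it presents $\sigma b'_z/2$, where $z$ bisects the remaining values of $t$ and $\sigma$ is a random sign. It keeps the half $\{t>z\}$ if $\sigma=-1$, and the other half otherwise. Every online algorithm has expected total linear loss $0$. The surviving $a'_t$ has expected total loss at most $-N/4+N\epsilon/2$. So the worst-case regret per round is at least $1/8$. The term $d/N$ in the SAA bound is vacuous as well.

\section{Discussion}
\label{sec:discussion}

Under Assumptions \ref{ass:rate} and \ref{ass:net}, expectation constraints change the rate of a stochastic program by at most a factor polylogarithmic in the number of constraints, the sample size and the entropy. This holds whatever the reason for which the unconstrained problem is solvable. For convex programs, the rate is set by the linear losses up to a factor of the same kind.

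The results have limits. The estimator sees whole functions, returns approximately feasible decisions, and relies on a minimax step for which we give no efficient implementation. It is therefore not a replacement for first-order methods. Assumption \ref{ass:rate} requires a learner that works under every distribution and returns a mixture of decisions from $\X$. We have not tried to reduce the exponent $6$. Two questions seem the most interesting. Is any dependence on $H$ necessary? Can the same rate be reached with polynomially many calls to the learners $A_n$?

\section{Supplementary Material}
\label{sec:supp}

\subsection{Proof of Lemma \ref{lem:value}}

Let $\ell^*:=\inf_x\E\,\ell(x)$ and $b(n):=n\ell^*-\E\inf_x\sum_{t\le n}\ell_t(x)$. We show that
\begin{equation}
\label{eq:double}
b(2n)\le b(n)+2n\,r(n).
\end{equation}
Take i.i.d.\ losses $\ell_1,\dots,\ell_{2n}$. Independently of them, draw $i_1,\dots,i_n$ uniformly with replacement from $\{1,\dots,2n\}$. Extend these indices by a fixed rule to a set $F$ of exactly $n$ elements. Put $X:=A_n(\ell_{i_1},\dots,\ell_{i_n})$.

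Given the losses, the input of $A_n$ is an i.i.d.\ sample from their empirical law. Assumption \ref{ass:rate}, applied to that law, gives
\[
\E\sum_{t\le2n}\ell_t(X)\le2n\ell^*-b(2n)+2n\,r(n).
\]
Now condition on the indices instead. The losses outside $F$ are independent of $X$, so they contribute at least $n\ell^*$ to the left side. Since $X$ is a mixture of points of $\X$, the losses in $F$ contribute at least $\E\inf_x\sum_{t\in F}\ell_t(x)=n\ell^*-b(n)$. This proves \eqref{eq:double}.

We have $b(1)\le1\le r(1)$, and $nr(n)$ is nondecreasing. Iterating \eqref{eq:double} therefore gives $b(2^k)\le(1+2k)\,2^kr(2^k)$. \qed

\subsection{Proof of Lemma \ref{lem:psi}}

We have $\psi(0)=0$, $\psi'(y)=\mathrm{sign}(y)\log(1+|y|/y_0)$ and $\psi''(y)=1/(|y|+y_0)$. So $\psi$ is convex and nonnegative, and $|\psi'|\le\kappa$ on $[-1,1]$. The function $|y|-\psi(y)$ is largest at $|y|=(e-1)y_0$, where it equals $(e-2)y_0\le y_0$. Between $y$ and $z$ we have $\psi''\ge1/(|y|+|y-z|+y_0)$, and Taylor's theorem gives the last inequality. \qed

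\subsection{Proof of Lemma \ref{lem:bottleneck}}

\emph{Choice of $Y$.} Among all finite-valued variables generated from $W$ and independent randomness, let $Y$ maximize
\begin{equation}
\label{eq:ibobj}
2n\,I(Y;\xi)-I(Y;W).
\end{equation}
To see that a maximizer exists, let $p$ be the law of $W$ and let $\mathsf K$ be the channel from $W$ to $\xi$. Choosing $Y$ amounts to writing $p$ as a finite convex combination $\sum_y\pi_yp_y$ of laws on its support. The objective is then $\sum_y\pi_y\,\omega(p_y)$, where $\omega(p'):=2n\,\KL(p'\mathsf K\|p\mathsf K)-\KL(p'\|p)$ is continuous. The convex hull of the graph of $\omega$ is compact, so it has a highest point above $p$.

A constant $Y$ gives the value $0$ in \eqref{eq:ibobj}. Hence $I(Y;W)\le2nI(Y;\xi)\le2nI(W;\xi)$, which is \eqref{eq:ib1}. Moreover, let $U$ be finite-valued and generated from $(W,Y)$ and independent randomness. Then $(Y,U)$ is also a competitor in \eqref{eq:ibobj}, so the chain rule gives
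\begin{equation}
\label{eq:sdpi}
2n\,I(U;\xi\mid Y)\le I(U;W\mid Y).
\end{equation}

\emph{Resampling loses information quickly.} Put $U_0:=W$. Given $(\xi,Y,U_0,\dots,U_i)$, let $U_{i+1}$ consist of $n$ independent draws from $q_{U_i,Y}$, the conditional law of $\xi$ given $(U_i,Y)$. Each $U_i$ is generated from $(W,Y)$ and independent randomness. Given $(U_i,Y)$, the $n$ draws are independent of each other and of $(W,\xi)$, and each has the same conditional law as $\xi$. By \eqref{eq:sdpi}, data processing, and subadditivity of information for conditionally independent observations,
\[
2n\,I(U_{i+1};\xi\mid Y)\le I(U_{i+1};W\mid Y)\le I(U_{i+1};U_i\mid Y)\le n\,I(\xi;U_i\mid Y).
\]
Also $I(U_0;\xi\mid Y)=I(W;\xi)-I(Y;\xi)\le I(W;\xi)$. Therefore
\begin{equation}
\label{eq:decay}
I(U_T;\xi\mid Y)\le2^{-T}I(W;\xi).
\end{equation}

\emph{Resampling loses value slowly.} Let $u$ assign to each $\xi\in\Xi$ a distribution on the pieces of $\Phi(\cdot,\xi)$. Let $\Phi_u(x,\xi)$ be the corresponding average of the pieces, and put $h_u(q):=\min_xq\,\Phi_u(x,\cdot)$. Then $h_u\le\phi$, and $\phi(q)=\max_uh_u(q)$ by the minimax theorem. The bound \eqref{eq:pinsker} holds for $h_u$ as well. For each value of $Y$, fix $u=u(Y)$ with $h_u(q_Y)=\phi(q_Y)$.

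For each of the $n$ points $\xi'$ of $U_{i+1}$, independently draw a piece $\ell-b$ from $u(\xi')$. Feed the $n$ losses $\ell$ to $A_n$, and let $X_{i+1}\in\D$ be its output, averaged over the draws of the pieces. Thus $X_{i+1}$ is a function of $(U_{i+1},Y)$, and so
\[
\E\,h_u(q_{U_{i+1},Y})\le\E\,\Phi_u(X_{i+1},\xi).
\]
Given $(U_i,Y)$, the losses fed to $A_n$ are i.i.d.\ and independent of $\xi$. Their mean at $x$ equals $q_{U_i,Y}\Phi_u(x,\cdot)$ plus a term that does not depend on $x$. Assumption \ref{ass:rate} therefore gives
\[
\E\,\Phi_u(X_{i+1},\xi)\le\E\,h_u(q_{U_i,Y})+r(n).
\]
Chain these two inequalities over $i=0,\dots,T-1$. Since $q_{U_0,Y}=q_W$ and $h_u\le\phi$, we obtain
\[
\E\,h_u(q_{U_T,Y})\le\E\,\phi(q_W)+T\,r(n).
\]
Finally, \eqref{eq:pinsker} for $h_u$, Jensen's inequality and \eqref{eq:decay} give
\[
\E\,\phi(q_Y)=\E\,h_u(q_Y)\le\E\,h_u(q_{U_T,Y})+\sqrt{8\,I(U_T;\xi\mid Y)}
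\le\E\,\phi(q_W)+T\,r(n)+\sqrt{8\cdot2^{-T}I(W;\xi)}.
\]
This is \eqref{eq:ib2}. \qed

\end{document}
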